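# How Arbitrary Can the External Noise in Randomized Stochastic Approximation Be? A Criterion and a Series Test for a Fixed Objective

Claude

*Autonomous unpublished manuscript*

**Abstract:** Randomized stochastic approximation (RSA) finds a minimum from pairs of noisy measurements if the noise difference within each pair is bounded. This paper determines how far boundedness can be relaxed. The objective is fixed, has a Lipschitz gradient and satisfies a restricted secant inequality. The noise may depend on the past, but not on the current randomization. For every Borel class of difference sequences that is closed under adding bounded sequences, either a nonlinear version of RSA converges almost surely, or no algorithm is consistent. A condition on Fisher information decides which case holds. If the differences are only known to be bounded in $q(n)$ of the first $n$ pairs, consistency is possible exactly when $\sum_n(q(n)/n)^2=\infty$. For these classes the minimax error is found up to constants independent of $q$ and $n$, and one algorithm attains it without knowing $q$.

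*Keywords* — randomized stochastic approximation, arbitrary external noise, lower bounds, Fisher information, concentration function.

## 1. INTRODUCTION

Measurements of social and technical processes often contain errors for which no statistical model is credible. Randomizing the inputs makes optimization possible in spite of such errors. Some restriction on the errors must remain, and it is natural to ask for the weakest one.

Stochastic approximation with random test perturbations goes back to Granichin [1989], Polyak and Tsybakov [1990] and Spall [1992]. Granichin, Granichina and Trapitsin [2015] analyze a version with two measurements per iteration and apply it to educational processes. They call the noise "almost arbitrary": its differences $\bar v_n=v_{2n}-v_{2n-1}$ need only be bounded and independent of the current perturbation. Later work has sharpened convergence rates under bounded second moments (Akhavan et al. [2020], Zhang et al. [2026]) and studied the tolerable size of errors that depend on the input (Loginov et al. [2026]).

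The closest results without moment bounds concern oblivious outliers (Pesme and Flammarion [2020], d'Orsi et al. [2021], Diakonikolas et al. [2023]). In linear regression of fixed dimension with $q$ bounded errors among $n$, d'Orsi et al. obtain a squared error of order $n/q^2$. This gives consistency when $q\gg\sqrt n$. On the negative side, the theorems of Kakutani [1948] and Shepp [1965] tell when independent noise of known law hides a shift.

We prove two results for a fixed objective. The first characterizes all tolerable Borel classes of sequences $(\bar v_n)$ that are closed under adding bounded sequences. It also shows that a nonlinear RSA succeeds on such a class whenever any algorithm does. The second is an exact series test with matching rates. Its threshold lies below $\sqrt n$: about $\sqrt{n/\ln n}$ bounded differences among the first $n$ suffice, even if their positions are chosen adaptively, while $\sqrt n/(\ln n)^\gamma$ with $\gamma>1/2$ do not. Our positive results do not cover the drift and the random objectives allowed by Granichin et al. [2015]. Our lower bounds hold in that wider setting, of which ours is a special case.

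Several tools are borrowed. The duality between score functions and Fisher information, and the cosine-squared density, come from robust statistics (Huber [1981]). Nonlinear scores in recursive estimation appear in Polyak and Tsypkin [1980]. The passage from a game of perfect information to a random strategy adapts an idea of Martin [1998]; see also Shafer and Vovk [2001]. Our explicit rule combines multiplicative weights (Littlestone and Warmuth [1994]) with the summation by parts behind Hardy's inequality.

Section 2 states the problem and the algorithm. Section 3 proves the general criterion, and Section 4 the series test. Section 5 applies both to subjective grading, and Section 6 concludes.

## 2. OPTIMIZATION PROBLEM AND RANDOMIZED ALGORITHM

An experimenter chooses points $\mathbf x_t\in\mathbb R^d$ and observes
$$y_t=f(\mathbf x_t)+v_t,\qquad t=1,2,\ldots$$
For the $n$-th pair of measurements put $Y_n=y_{2n}-y_{2n-1}$ and $\bar v_n=v_{2n}-v_{2n-1}$. An *algorithm* is any measurable rule that chooses each $\mathbf x_t$, and an estimate $\widehat\theta(n)$ after $n$ pairs, from the available measurements and its own random numbers.

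Fix $0<\mu<M$. The assumptions are as follows.

**A1:** There is $\theta$ with $\|\theta\|\le1$ such that $\langle\mathbf x-\theta,\nabla f(\mathbf x)\rangle\ge\mu\|\mathbf x-\theta\|^2$ for all $\mathbf x$.

**A2:** The gradient $\nabla f$ is Lipschitz with constant $M$.

**A3:** The random numbers drawn by the algorithm for pair $n$ are independent of the $\sigma$-algebra generated by $v_{2n-1}$, $v_{2n}$ and all events before this pair.

By **A1**, $\theta$ is the unique minimum point. Assumption **A3** says that the noise is fixed before the current randomization. It does not restrict the size of the noise.

A *score* is a sequence $b\in\mathbb B=[-1,1]^{\mathbb Z}$. Its *gain* at an integer $j$ is
$$g(b,j)=\min_{i\in\{j-1,j\}}(b_{i+1}-b_i)-\max_{|l-j|\le1}b_l^2 .\tag{1}$$
Thus $|g|\le3$. A *score rule* assigns a score $b^n$ to every finite integer sequence $j_1,\ldots,j_{n-1}$. We write $G_n=\sum_{k\le n}g(b^k,j_k)$, and $\psi_n$ for the piecewise linear function with $\psi_n(l)=b^n_l$.

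Set
$$\alpha=\frac{\mu}{M^2},\quad \kappa=1-\frac{\mu^2}{4dM^2},\quad \beta_m=\kappa^m\min\Big\{1,\frac1{10M}\Big\},\quad B_m=\kappa^{-4m}.$$

**Algorithm.** Fix a score rule and let $\widehat\theta_0=0$. Stage $m=1,2,\ldots$ consists of four steps.

1) Draw $\Delta_m$ with independent components $\pm1/\sqrt d$, both signs being equally likely.

2) For each successive pair $n$, draw a fair sign $s_n$ and measure at
$$\mathbf x_{2n-1}=\widehat\theta_{m-1}-s_n\beta_m\Delta_m,\qquad \mathbf x_{2n}=\widehat\theta_{m-1}+s_n\beta_m\Delta_m .$$
Let $j_n$ be an integer nearest to $Y_n$. Stop when the gains $g(b^n,j_n)$ of this stage add up to at least $B_m$.

3) Let $\widehat D_m$ minimize $|S_m(t)|$ over $|t|\le1/2$, where
$$S_m(t)=\sum_{n\text{ in stage }m}s_n\psi_n(Y_n-s_nt).$$

4) With $\Pi$ the projection onto the unit ball, put
$$\widehat\theta_m=\Pi\Big(\widehat\theta_{m-1}-\frac{\alpha}{2\beta_m}\Delta_m\widehat D_m\Big).\tag{2}$$

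The score rule runs through all stages without restarting. The estimate $\widehat\theta(n)$ is the latest $\widehat\theta_m$ available after $n$ pairs. Recursion (2) is the usual RSA step, with the observed difference replaced by a robust estimate.

## 3. MAIN RESULT

For a probability distribution $\rho$ on $\mathbb Z$, define the discrete Fisher information
$$I(\rho)=\sum_l\big(\sqrt{\rho(l)}-\sqrt{\rho(l-1)}\big)^2\le2 .$$

**Definition.** A random integer sequence $(i_n)$ is *diffuse* if $E\sum_nI(\rho_n)<\infty$, where $\rho_n$ is the conditional law of $i_n$ given $i_1,\ldots,i_{n-1}$. A class $\mathcal V\subset\mathbb R^{\mathbb N}$ is *stable* if it is closed under adding bounded sequences.

The bounded sequences form the smallest stable class that contains zero.

**Theorem 1.** **If** $\mathcal V$ is a stable Borel class, **then** the following statements are equivalent.

(a) Some algorithm gives $\widehat\theta(n)\to\theta$ in probability whenever **A1–A3** hold and $(\bar v_n)\in\mathcal V$ almost surely.

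(b) Every diffuse sequence belongs to $\mathcal V$ with probability zero.

(c) Some score rule has $\sup_nG_n=\infty$ on every integer sequence in $\mathcal V$.

(d) For some score rule, algorithm (2) gives $\widehat\theta(n)\to\theta$ almost surely on the event $\{(\bar v_n)\in\mathcal V\}$ whenever **A1–A3** hold.

**Proof.** Clearly (d) implies (a). Step 1 shows that (c) implies (d). Steps 2 and 3 show that (d) implies (b). Steps 4 and 5 show that (a) and (b) both fail if (c) fails.

*Step 1. Convergence of the algorithm.* Consider any score rule, and put
$$D_m=f(\widehat\theta_{m-1}+\beta_m\Delta_m)-f(\widehat\theta_{m-1}-\beta_m\Delta_m).$$
By **A2**,
$$|D_m-2\beta_m\langle\nabla f(\widehat\theta_{m-1}),\Delta_m\rangle|\le M\beta_m^2 .\tag{3}$$
Since $\|\nabla f(\widehat\theta_{m-1})\|\le2M$, we get $|D_m|\le5M\beta_m\le1/2$. During stage $m$ we have $Y_n=s_nD_m+\bar v_n$. Hence
$$|j_n-\bar v_n|\le1\quad\text{for all }n.\tag{4}$$

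For $|t|\le1/2$, both $Y_n-s_nt$ and $\bar v_n$ lie in $[j_n-1,j_n+1]$. By (1), the slope of $\psi_n$ on this interval is at least $g(b^n,j_n)+\psi_n(\bar v_n)^2$. If the stage ends, then $S_m$ decreases on $[-1/2,1/2]$ at rate at least $B_m+V_m$, where $V_m$ is the sum of $\psi_n(\bar v_n)^2$ over the stage. Whether or not $S_m$ has a root in this interval, $|S_m(\widehat D_m)-S_m(D_m)|\le|S_m(D_m)|$. Therefore
$$|\widehat D_m-D_m|\le\frac{|S_m(D_m)|}{B_m+V_m},\qquad S_m(D_m)=\sum s_n\psi_n(\bar v_n).$$

For $u>0$, the running products of $\exp\{\pm2us_n\psi_n(\bar v_n)-2u^2\psi_n(\bar v_n)^2\}$ over the stage are supermartingales, by **A3** and $\cosh x\le e^{x^2/2}$. The maximal inequality gives
$$P\{\text{stage }m\text{ ends and }|\widehat D_m-D_m|>u\}\le2e^{-2B_mu^2}.$$
If some stage never ends, continue (2) formally from that stage on, with $\widehat D_m=D_m$ and independent further vectors $\Delta_m$. Integration over $u$ then gives $E(\widehat D_m-D_m)^2\le1/B_m$ for all $m$.

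We have $\|\Delta_m\|=1$ and $E\Delta_m\Delta_m^{\rm T}=\mathrm{Id}/d$. So **A1** and **A2** imply, for every fixed $\mathbf x$,
$$E\|\mathbf x-\theta-\alpha\Delta_m\langle\nabla f(\mathbf x),\Delta_m\rangle\|^2\le\lambda^2\|\mathbf x-\theta\|^2,\qquad\lambda=\sqrt{1-\frac{\mu^2}{dM^2}}<\kappa .$$
Put $\nu_m=(E\|\widehat\theta_m-\theta\|^2)^{1/2}$. Minkowski's inequality and (3) give
$$\nu_m\le\lambda\nu_{m-1}+\frac\alpha2\Big(M\beta_m+\frac1{\beta_m\sqrt{B_m}}\Big).$$
The last term is a constant times $\kappa^m$, and consequently
$$\nu_m\le C\kappa^m,\qquad C=C(d,\mu,M).\tag{5}$$
As $\sum\nu_m^2<\infty$, we have $\widehat\theta_m\to\theta$ almost surely.

Now take the rule from (c). If $(\bar v_n)\in\mathcal V$, then $(j_n)\in\mathcal V$ by (4) and stability. Thus $G_n$ is unbounded above and every stage ends. This proves (d).

*Step 2. Two tools for lower bounds.* Fix a smooth compactly supported function $\phi$ that equals the first coordinate on the unit ball. Put $\bar\mu=(\mu+M)/2$ and, for $0<r\le1$,
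$$f_\pm(\mathbf x)=\frac{\bar\mu}2\|\mathbf x\|^2\mp\chi r^2\phi(\mathbf x/r).\tag{6}$$
For a small constant $\chi\in(0,\bar\mu]$ independent of $r$, the Hessians have eigenvalues in $[\mu,M]$ and $\sup|f_+-f_-|\le r^2/2$. Both functions satisfy **A1** and **A2**, with $\theta_\pm=\pm(\chi r/\bar\mu)(1,0,\ldots,0)$.

Next, let two laws $P,P'$ of a sequence be given by successive conditional distributions. Let $e_k$ be one minus the Hellinger affinity $\int\sqrt{dP_k\,dP'_k}$ of the $k$-th conditional distributions. For $\varepsilon\le1$,
$$\sum_ke_k\le\varepsilon\ \text{ along every sequence}\quad\Longrightarrow\quad\mathrm{TV}(P,P')\le\sqrt{2\varepsilon}.\tag{7}$$
Indeed, induction on the length shows that the affinity $A$ of the laws of any initial segment is at least $(1-e_1)(1-\varepsilon+e_1)\ge1-\varepsilon$. It remains to use $\mathrm{TV}\le\sqrt{1-A^2}$ and let the length grow.

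*Step 3. Noise that hides the function.* Call a random sequence of integer pairs $(i_n,j_n)$ a *source* if:

- $|i_n-j_n|\le1$;
- the conditional law of $(i_n,j_n)$ given the past depends only on $j_1,\ldots,j_{n-1}$;
- the conditional laws $\rho_n$ of $i_n$ satisfy $\sum_nI(\rho_n)<\infty$ almost surely.

A *branch* is a sequence $(j_n)$ all of whose initial segments have positive probability.

Given a source and $\varepsilon\in(0,1/2)$, take (6) with $r=1$. Choose $n_0$ with $P\{\sum_{n>n_0}I(\rho_n)>\varepsilon\}\le\varepsilon$. We generate the noise, together with a branch, by one procedure for both functions.

The value $v_{2n-1}$ is always drawn independently and uniformly from $[0,2^n/\varepsilon]$. For $n\le n_0$, the difference $\bar v_n$ is drawn independently from the same interval, and $j_n$ is drawn according to the source, independently of the measurements.

For $n>n_0$, draw $\bar v_n$ from the density $x\mapsto\rho_n(\lfloor x\rfloor)$. After the pair has been measured, compute
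$$u_n=Y_n-f_+(\mathbf x_{2n})+f_+(\mathbf x_{2n-1}).$$
Let $i$ be a point of the support of $\rho_n$ nearest to $\lfloor u_n\rfloor$. Draw $j_n$ from its conditional law given $j_1,\ldots,j_{n-1}$ and $i_n=i$.

This noise satisfies **A3**. Under $f_+$ we have $u_n=\bar v_n$, so $(j_n)$ has the same law as in the source. Under either function $|u_n-\bar v_n|\le1$, so $(j_n)$ is a branch with $|j_n-\bar v_n|\le4$ for $n>n_0$. By stability,
$$(\bar v_n)\in\mathcal V\iff(j_n)\in\mathcal V .\tag{8}$$

Fix any algorithm. For each pair, record in order its random numbers, $y_{2n-1}$, $Y_n$ and $j_n$. Let $P_\pm$ be the laws of the infinite record under $f_\pm$. Only the conditional laws of $y_{2n-1}$ and $Y_n$ differ, by shifts of at most $1/2$ and $1$ respectively. The corresponding terms in (7) are at most:

- $\varepsilon2^{-n-1}$ for $y_{2n-1}$;
- $\varepsilon2^{-n}$ for $Y_n$ when $n\le n_0$;
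- $I(\rho_n)/2$ for $Y_n$ when $n>n_0$.

The last bound holds because shifting the step density by $\sigma\in[-1,1]$ gives exactly $|\sigma|I(\rho_n)/2$.

Let $\tau$ be the first $n$ with $\sum_{n_0<k\le n}I(\rho_k)>\varepsilon$. Whether $\tau=n$ is known before pair $n$. Let $P'$ use the conditional laws of $P_-$ before pair $\tau$ and those of $P_+$ from then on. By (7), $\mathrm{TV}(P_+,P')\le2\sqrt\varepsilon$. Also $\mathrm{TV}(P',P_-)\le P'\{\tau<\infty\}\le\varepsilon+2\sqrt\varepsilon$. Hence
$$\mathrm{TV}(P_+,P_-)\le5\sqrt\varepsilon .\tag{9}$$

Suppose that (d) holds and a diffuse sequence lies in $\mathcal V$ with probability $p>0$. With $j_n=i_n$ it is a source. By (8), the event $\{(j_n)\in\mathcal V,\ \widehat\theta(n)\to\theta_+\}$ has probability $p$ under $P_+$ and zero under $P_-$. For small $\varepsilon$ this contradicts (9). So (d) implies (b).

*Step 4. If (c) fails, some source has all its branches in $\mathcal V$.* Consider the following game of perfect information. In round $n$, Player I chooses $b^n\in\mathbb B$, and then Player II chooses $j_n\in\mathbb Z$. Player II wins if $(j_n)\in\mathcal V$ and $\sup_nG_n<\infty$.

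Martin's theorem states that one of the players has a winning strategy in every such alternating game, with arbitrary sets of moves, whose winning set is Borel in the product of the discrete topologies (Martin [1975]; Kechris [1995], Theorem 20.5). Our winning set is of this kind. A winning strategy of Player I would be a score rule satisfying (c). Therefore Player II has a winning strategy, which we fix.

Consider a position before round $n$ that is consistent with this strategy, and let $J(b)$ be the prescribed reply to $b$. For each $j\in J(\mathbb B)$, boundedness of $g$ lets us choose $b^{[j]}$ with $J(b^{[j]})=j$ and
$$g(b,j)<g(b^{[j]},j)+2^{-n}\quad\text{whenever }J(b)=j.$$
The sets $\{b:g(b,j)<g(b^{[j]},j)+2^{-n}\}$ are open in the usual compact product topology of $\mathbb B$, and they cover $\mathbb B$. Take a finite subcover, indexed by $F\subset J(\mathbb B)$. For every $b$ there are then $j\in F$ and $i\in\{j-1,j\}$ with
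$$b_{i+1}-b_i-\max_{|l-j|\le1}b_l^2-g(b^{[j]},j)\le2^{-n}.$$
These finitely many functions of $b$ are continuous and concave, and involve finitely many coordinates. By the minimax theorem there is a probability law on the pairs $(i,j)$ such that
$$E\Big[b_{i+1}-b_i-\max_{|l-j|\le1}b_l^2\Big]\le E\,g(b^{[j]},j)+2^{-n}\quad\text{for all }b\in\mathbb B.\tag{10}$$

Let $\rho$ be the law of $i$, and put $\omega_l=P\{|j-l|\le1\}$. Then
$$\rho(l-1)+\rho(l)\le\omega_l\le\rho(l-2)+\rho(l-1)+\rho(l)+\rho(l+1).$$
The left side of (10) is at least $\sum_l[b_l(\rho(l-1)-\rho(l))-\omega_lb_l^2]$. Choose $b_l=(\rho(l-1)-\rho(l))/(2\omega_l)$, with $0/0=0$. This is a score, and it makes the sum equal to
$$\frac14\sum_lt_l,\qquad t_l=\frac{(\rho(l)-\rho(l-1))^2}{\omega_l}.$$

To compare this with $I(\rho)$, put $h_l=(\sqrt{\rho(l)}-\sqrt{\rho(l-1)})^2$ and $z=\max\{\rho(l-1),\rho(l)\}$. If $\rho(l-2)$ and $\rho(l+1)$ are both at most $9z$, then $\omega_l\le20z$, and so $h_l\le20t_l$. Otherwise one of $h_{l-1},h_{l+1}$ is at least $4z\ge4h_l$. In both cases
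$$h_l\le20t_l+\tfrac14(h_{l-1}+h_{l+1}).$$
Summation gives $I(\rho)\le40\sum_lt_l$, and (10) yields
$$I(\rho)/160\le E\,g(b^{[j]},j)+2^{-n}.\tag{11}$$

Start from the empty position. In round $n$, draw $(i_n,j_n)$ from the law just constructed and extend the position by the moves $b^{[j_n]}$ and $j_n$. The position is a function of $j_1,\ldots,j_n$. Every branch gives a play in which Player II follows the winning strategy. So every branch lies in $\mathcal V$ and has $\sup_nG_n<\infty$.

By (11),
$$Z_n=G_n+\sum_{k\le n}\big(2^{-k}-I(\rho_k)/160\big)$$
is a submartingale with bounded increments. Such a process converges almost surely on the event that it is bounded above, and here this event is certain. Since $G_n$ is bounded above and $Z_n$ has a finite limit, $\sum_kI(\rho_k)<\infty$ almost surely. We have obtained the required source.

*Step 5. Completion.* Suppose that (c) fails, and apply Step 3 to the source of Step 4. By (8), $(\bar v_n)\in\mathcal V$ almost surely under both functions. An algorithm consistent for both would force $\mathrm{TV}(P_+,P_-)=1$, contrary to (9) for small $\varepsilon$. Thus (a) fails.

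Finally, choose $K$ with $P\{\sum_nI(\rho_n)\le K\}>0$. Let $i'_n=i_n$ as long as $\sum_{k\le n}I(\rho_k)\le K$. Afterwards let $i'_n$ be independent and uniform on $\{1,\ldots,2^n\}$. The conditional laws of $i'_n$ given the whole past have total information at most $K+2$. Each term of $I$ is convex in $\rho$. By Jensen's inequality, conditioning only on $i'_1,\ldots,i'_{n-1}$ does not increase the expected information. So $(i'_n)$ is diffuse, and by stability it lies in $\mathcal V$ with positive probability. Thus (b) fails. ∎

*Remark 1.* Condition (b) does not involve $d$, $\mu$ or $M$, and it is preserved under countable unions. Hence, if each of countably many stable Borel classes admits a consistent algorithm, one algorithm is consistent on all of them.

*Remark 2.* When (b) fails, (9) shows that even the infinite record of measurements can be made almost useless for telling $f_+$ from $f_-$. The noise that does this depends on past measurements, as Remark 1 of Granichin et al. [2015] permits. When (b) holds, the proof gives the existence of a score rule but no formula. In the next section the rule is explicit and the unfavorable noise is nonrandom.

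## 4. NOISE BOUNDED AT RARE INSTANTS

A *profile* is a sequence $q$ with $q(1)=1$ and $0\le q(n+1)-q(n)\le1$. Put
$$\mathcal V_q=\big\{(\bar v_k):\ \#\{k\le n:|\bar v_k|\le1\}\ge q(n)\text{ for all }n\big\},\qquad N_n=\frac{q(n)^2}{n}+\sum_{k\le n}\frac{q(k)^2}{k^2}.$$
The upper bound needs only that many differences be close to each other. This is measured by the concentration function
$$Q_n=\max_{a\in\mathbb R}\#\{k\le n:|\bar v_k-a|\le1\}.$$
On $\mathcal V_q$ we have $Q_n\ge q(n)$.

Let $K_n(l)$ be the number of occurrences of $l$ among $j_1,\ldots,j_n$, and put
$$\Phi_n=1+n+\sum_l\big(2^{K_n(l)}-1\big),\qquad \pi_n(l)=\frac{2^{K_{n-1}(l)}-1}{\Phi_{n-1}},\qquad A_n=\sum_{k\le n}\pi_k(j_k).$$
Consider the score rule
$$b^n_i=\gamma_n\sum_l\pi_n(l)\,\mathrm{sign}(i-l),\qquad\gamma_n=\frac{A_{n-1}+1}{8n},\tag{12}$$
where $\mathrm{sign}\,0=0$. This is a weighted rank of the new difference among the earlier ones. It does not depend on $q$.

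**Theorem 2.** There are $c,C>0$, depending only on $d,\mu,M$, such that the following holds for every profile $q$.

(i) **If** **A1–A3** hold, **then** algorithm (2) with rule (12) converges to $\theta$ almost surely on the event $\{\sum_n(Q_n/n)^2=\infty\}$. If moreover $Q_n\ge q(n)$ for all $n$ almost surely, then for all $n$
$$\big(E\|\widehat\theta(n)-\theta\|^2\big)^{1/2}\le CN_n^{-1/4}.$$

(ii) For every algorithm and every $n$, there are a strongly convex $f$ satisfying **A1–A2** and a nonrandom noise with $(\bar v_k)\in\mathcal V_q$ such that
$$P\big\{\|\widehat\theta(n)-\theta\|\ge cN_n^{-1/4}\big\}\ge1/5 .$$

(iii) **If** $\sum_n(q(n)/n)^2<\infty$, **then** for every algorithm there are a function and a noise of the kind described in (ii) for which $\widehat\theta(n)$ does not converge to $\theta$ in probability.

In particular, $\mathcal V_q$ admits a consistent algorithm if and only if $\sum_n(q(n)/n)^2=\infty$.

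**Proof.** *Part (i).* Write $a_n=\pi_n(j_n)\le1$. Then $\Phi_n=\Phi_{n-1}(1+a_n)+2$ and $\Phi_{n-1}\ge n$. Hence
$$\ln\Phi_n\le A_n+2+2\ln n .$$
By (4), some integer occurs at least $Q_n/5$ times among $j_1,\ldots,j_n$. Thus $\Phi_n\ge2^{Q_n/5}$, and
$$A_n\ge\tfrac{\ln2}{5}Q_n-2-2\ln n.\tag{13}$$

The score (12) is bounded in absolute value by $\gamma_n\le1/8$. Both of its slopes next to $j_n$ are at least $\gamma_na_n$. Since $A_{n-1}+1\ge A_n$, it follows that
$$g(b^n,j_n)\ge\gamma_na_n-\gamma_n^2\ge\frac{A_n^2-A_{n-1}^2}{16n}-\frac{A_{n-1}^2+1}{32n^2}.$$
Summation by parts gives
$$G_n\ge\frac{A_n^2}{16n}+\frac1{32}\sum_{k<n}\frac{A_k^2}{(k+1)^2}-1 .$$
Now use (13) and the convergence of $\sum_k(1+\ln k)^2/k^2$. For absolute constants $c_1,c_2>0$ we obtain
$$G_n\ge c_1\Big(\frac{Q_n^2}{n}+\sum_{k\le n}\frac{Q_k^2}{k^2}\Big)-c_2 .\tag{14}$$
If the series diverges, every stage ends, and (5) gives convergence.

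If exactly $m$ stages are complete after $n$ pairs, then $G_n\le\sum_{l\le m+1}(B_l+3)$. When $Q_k\ge q(k)$ for all $k$, this and (14) give $N_n\le C_1\kappa^{-4m}$ with $C_1=C_1(d,\mu,M)$. Let $m_0$ be the least nonnegative integer satisfying the last inequality. It is nonrandom, and by (5),
$$E\|\widehat\theta(n)-\theta\|^2\le\sum_{m\ge m_0}\nu_m^2\le C_2\kappa^{2m_0}\le C_2\sqrt{C_1/N_n}.$$

*Parts (ii) and (iii).* We treat a finite horizon $n$ together with $n=\infty$, where $N_\infty=\sum_k(q(k)/k)^2$ is assumed finite. Put
$$\tilde q(l)=q(\min\{l,n\}),\qquad p_k=\sup_{l\ge k}\tilde q(l)/l .$$
For $2^i\le l<2^{i+1}$ we have $\tilde q(l)/l\le2^{-i}\tilde q(2^{i+1})$, and these $l$ affect only the $p_k$ with $k<2^{i+1}$. Therefore
$$\sum_kp_k^2\le\sum_{i\ge0}2^{1-i}\tilde q(2^{i+1})^2\le16\sum_l\frac{\tilde q(l)^2}{l^2}\le16N_n.\tag{15}$$
The middle inequality compares the $i$-th term with the block $2^{i+1}\le l<2^{i+2}$.

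For $k\le n$ let $\bar v_k=W_k\zeta_k$, where $W_k=\max\{1,1/(16p_k)\}$ and the $\zeta_k$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. For $k>n$ let $\bar v_k=0$. Let the $v_{2k-1}$ be independent and uniform on $[0,2^{k+4}]$. The density of $\zeta_k$ is symmetric and unimodal, so
$$P\{|\bar v_k|\le1\}\ge\min\{1,16p_k\}.$$

We claim that $(\bar v_k)\in\mathcal V_q$ with probability at least $0.98$. For an integer $h\ge1$, let $l_h$ be the first $l\le n$ with $q(l)>h-1$, if there is one. Let $X_h$ count the $k\le l_h$ with $|\bar v_k|\le1$. It suffices to have $X_h\ge h$ for all such $h$. The constraints after time $n$ then hold because the increments of $q$ are at most one.

We have $l_h\ge h$ and $q(l_h)\ge h/2$. So each $k\le l_h$ is counted with probability at least $\min\{1,8h/l_h\}$. If $8h\ge l_h$, then $X_h=l_h\ge h$. Otherwise
$$P\{X_h<h\}\le e^hEe^{-X_h}\le e^{h-8(1-1/e)h}\le e^{-4h}.$$
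The sum of these bounds over $h\ge1$ is below $0.02$, which proves the claim.

Take (6) with $r=N_n^{-1/4}/16$. For each pair $k\le n$, record the random numbers of the algorithm, $y_{2k-1}$ and $Y_k$. The entries $y_{2k-1}$ contribute at most $1/32$ in total to the sum in (7).

The two conditional laws of $Y_k$ differ by a shift of at most $r^2$. The derivative of the square root of their density has squared $L^2$ norm $\pi^2/(4W_k^2)$. Hence $Y_k$ contributes at most $\pi^2r^4/(8W_k^2)$. By (15), the whole sum is at most
$$\tfrac1{32}+512\pi^2r^4N_n<\tfrac18 .$$
The two laws of the record are therefore at total variation distance at most $1/2$.

The open balls of radius $\chi r/\bar\mu$ around $\theta_+$ and $\theta_-$ are disjoint. So, for one of the two functions, any given estimate has error at least $\chi r/\bar\mu$ with probability at least $1/4$. With probability at least $0.23$, this happens and $(\bar v_k)\in\mathcal V_q$. The noise is independent of the random numbers of the algorithm, so Fubini's theorem provides a nonrandom noise as required in (ii).

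For $n=\infty$, the same bound holds at every time, and one of the two functions serves for infinitely many times. The reverse Fatou lemma gives a nonrandom noise in the class for which the upper limit of the error probability is at least $1/5$. This proves (iii). ∎

*Remark 3.* Replacing the level $1$ in $Q_n$ by any $c_v>0$ changes $Q_n$ by a bounded factor. Convergence in (i) therefore needs no knowledge of the noise level.

*Remark 4.* The term $q(n)^2/n$ in $N_n$ is the effective sample size known from regression with oblivious outliers. The series accumulates information from all earlier time scales. For $q(n)\asymp\sqrt{n/\ln n}$, the first term tends to zero, but $N_n\asymp\ln\ln n$. The minimax error then has order $(\ln\ln n)^{-1/4}$.

*Remark 5.* Let $L_n\ge1$ be nondecreasing. Under the sole restriction $|\bar v_n|\le L_n$, consistency is possible if and only if $\sum_nL_n^{-2}=\infty$. Sufficiency follows from (i), since $Q_n\ge n/\lceil L_n\rceil$. Necessity follows from the proof of (iii) with $W_k=L_k$ and a small $r$.

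## 5. SUBJECTIVE GRADING IN EDUCATIONAL PROCESSES

Granichin et al. [2015] tune the price of a course from an indicator distorted by the subjectivity of teachers. Consider an idealized version in which $f$ is the negative of a deterministic quality indicator and the distortions have no known range. In each period two prices are tried. One group is assessed by the teacher and the other by an outside examiner. A coin decides which price goes to which group, and neither bias depends on this coin. We order the measurements so that $\bar v_n$ is the excess leniency of the teacher.

If this excess can have either sign, Theorem 2 tells how often the two assessors must roughly agree. Agreement in about $\sqrt{n/\ln n}$ of the first $n$ periods is enough, without knowing which periods these are. Agreement in about $\sqrt n/(\ln n)^\gamma$ periods, with $\gamma>1/2$, is not enough for any method. In particular, it does not suffice that they agree infinitely often.

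Theorem 1 shows that the answer changes when the bias has a direction.

**Example.** Suppose that the teacher is never much stricter than the examiner, and that the excess leniency does not tend to infinity:
$$\mathcal V=\{(\bar v_n):\ -\infty<\liminf_n\bar v_n<\infty\}.$$
The periods of rough agreement may be arbitrarily rare, and the overestimation in the other periods may be arbitrarily large. This class is stable and Borel. We verify condition (b).

For a diffuse sequence $(i_n)$,
$$\rho_n(l\pm1)\le2\rho_n(l)+2I(\rho_n).$$
Hence, almost surely, $\sum_n\rho_n(l)$ diverges either for all integers $l$ or for none. By the conditional Borel–Cantelli lemma, $(i_n)$ visits either every integer infinitely often or every integer finitely often. In neither case is its lower limit finite. Thus (b) holds, and by Theorem 1 a single version of algorithm (2) converges almost surely on the whole class.

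## 6. CONCLUSION

For a fixed objective, and among Borel noise classes closed under bounded perturbations, the only obstacle to consistent optimization is a random sequence of finite expected total Fisher information. When this obstacle is absent, a nonlinear RSA converges. For noise bounded at rare instants the boundary is a series test, and a weighted rank rule attains the minimax order of the error for every profile. Extending the criterion to drifting minima and to general mean-risk functionals remains open.
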